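# Computing on a secret network without cryptography: the connectivity threshold for passive coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to let a network compute its own eigenvectors is that its members may not want to disclose their links. But the messages of such a computation travel along the links that are to be hidden. We determine how well connected a network must be for this difficulty to be overcome without cryptographic assumptions or trusted setup.

We consider $n$ nodes with public names, and coalitions of at most $t<n/2$ computationally unbounded nodes that follow the protocol and pool what they see. Our main result is that, on $(t+1)$-vertex-connected networks, every function of the network and of the nodes' inputs can be computed so that a coalition learns only its own edges, inputs and outputs, up to any prescribed statistical error $\delta>0$. The threshold is exact: for $n\ge t+4$, not even the largest eigenvalue can be computed in this way on all $t$-connected networks. To our knowledge, the threshold was previously known only for $t=1$.

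These are feasibility results. The number of rounds is polynomial in $n$, $\log(1/\delta)$ and the circuit size of the function, but the communication is exponential in a polynomial of $n$ and $\log(1/\delta)$. For $(2t+1)$-connected networks and $t<n/3$, a second protocol needs only $O(\log(1/\delta))$ bits when $n$ and the function are fixed.

*Keywords:* Decentralized algorithm; Spectral analysis; Topology-hiding computation; Information-theoretic privacy; Vertex connectivity

## 1. Introduction

The links of a social or peer-to-peer network carry information that is useful to its members. Eigenvectors of the adjacency matrix expose communities and bottlenecks, and rank the nodes by importance. The same links are often confidential, so that nobody can be trusted to collect them.

Kempe and McSherry [1] showed that collection is unnecessary. In their algorithm, each node talks only to its neighbors and ends up with its own coordinates of the top eigenvectors. They suggested that this helps with privacy, and asked what formal privacy guarantees a decentralized algorithm can offer.

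Local communication does not by itself give a guarantee. For instance, their algorithm computes sums with Push-Sum [2], in which the first round when a node holds positive weight is its distance from the initiator. Secure multi-party computation does not directly help either. It needs a channel between each pair of nodes, and the usual way to build these channels is to route along known paths.

The obstacle lies in routing itself. A node must forward a message after receiving it, and toward its destination. Knowing when and where to forward therefore seems to require knowing one's place in the network. We show that in a sufficiently connected network, no small set of nodes ever has to find out its place.

### 1.1. Our contributions

Throughout, the set of node names is public, and coalitions are *passive*: they follow the protocol, but have unlimited computing power. We prove three results.

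1. If $t<n/2$, then every function can be computed on $(t+1)$-connected networks while hiding, from each coalition of size at most $t$, everything beyond its own edges, inputs and outputs (Theorem 1). The statistical error $\delta$ can be arbitrarily small. For $t\le n/3$, the communication is polynomial in $n^n$, $1/\delta$ and the circuit size.
2. If $t<n/3$ and the network is $(2t+1)$-connected, then for fixed $n$ and a fixed function, the error can be made exponentially small in the communication (Theorem 2).
3. If only $t$-connectivity is promised and $n\ge t+4$, then the largest eigenvalue cannot be computed privately with error below $1/5$ (Theorem 3).

An honest majority is needed for general functions even on the complete graph [3,4], and connectivity $t+1$ is the classical requirement for private communication in a *known* network [5]. Thus, if efficiency is set aside, keeping the network secret requires no additional connectivity.

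The main protocol has two parts. In the first, every node guesses its distance to a receiver and forwards masked bits accordingly. With a tiny probability, which is the same for all networks, all guesses are right and the sum of the inputs arrives. Repetition would let the receiver recover the sum. However, a coalition containing the receiver could then see which guesses tend to give the right answer, and so learn the distances.

The second part removes this leak. The outcome of each trial is kept secret-shared among the receiver and its neighbors. They compare outcomes, and open only large blocks of trials that are already known to have *the same* outcome. Inside such a block, a successful trial looks like the many trials that agree with it by chance. We show that the comparisons leak only at second order, and that an honest majority can make this leakage as small as desired.

### 1.2. Applications

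Both applications below assume $(t+1)$-connectivity and $t<n/2$, and inherit the cost of Theorem 1.

#### 1.2.1. Spectral analysis with local outputs

Let each node's input be the weights of its edges, given with finite precision. Take any centralized algorithm, using a bounded number of random bits, that approximates the top $k$ eigenvectors, and let node $v$'s output be row $v$ of the result. The network can then reproduce this algorithm so that a coalition learns nothing beyond its own weighted edges and its own rows, up to error $\delta$.

#### 1.2.2. Differential privacy without a curator

The outputs themselves reveal something about the network. To limit this as well, one can start from a centralized algorithm that is $(\epsilon,\delta_0)$-differentially private with respect to one edge [6,7].

Consider two $(t+1)$-connected networks that differ in an edge with neither end in the coalition. In both, the coalition's view is within $\delta$ of the same randomized function of the algorithm's output. The two views are therefore $(\epsilon,\ \delta_0+(1+e^\epsilon)\delta)$-indistinguishable. The accuracy is that of a trusted curator, except with probability $\delta$.

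### 1.3. Related work

Private eigenvector computation has been studied with a trusted curator [7], with external servers and cryptography [8], and for data divided among communicating agents [9]. Here, the secret includes the communication graph itself.

Hinkelmann and Jakoby [10] showed that, on general networks, information-theoretic protocols must leak something about the topology. Moran, Orlov and Richelson [11] introduced *topology-hiding computation* against computationally bounded coalitions. Akavia, LaVigne and Moran [12] achieved it on all connected graphs under public-key assumptions.

The closest work concerns unbounded coalitions. Ball, Boyle, Cohen, Malkin and Moran [13] gave a protocol for cycles with one corrupted node. Ball et al. [14] then settled the case of one corrupted node and a public number of parties: 2-connectivity suffices, and without it key agreement is needed. Banoun, Boyle and Cohen [15] obtained broadcast against larger coalitions for a special class, the friendship graphs. We know of no earlier result in which some amount of connectivity suffices, for all network sizes, against even two corrupted nodes.

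Several of our ingredients are borrowed. Masks on edges go back to Chaum [16]. Sending additive shares along a guessed orientation is in the spirit of [14]. Strengthening a weak correlation by comparing parities is the *advantage distillation* of Maurer [17] and Gander and Maurer [18]. They use it to gain on an eavesdropper, whereas we use it to hide from the receiver which samples carried the signal. Inclusion–exclusion over paths is familiar from network reliability [19], and our impossibility proof is a rectangle argument of the kind used in [4].

## 2. The algorithm

The network is an undirected graph $G$ on $V=\{1,\dots,n\}$. Node $v$ knows $n$, $t$, its name, its neighbor set $N(v)$, and an input $x_v$ from a finite set. Nodes have private coins and communicate in synchronous rounds. A message is seen only by the two ends of its edge. Connectivity always means vertex connectivity.

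A function $f$ assigns an output $f_v(G,x)$ to each node, possibly using a bounded number of random bits. We write $|f|$ for the size of a Boolean circuit computing it. The *view* of a coalition $T$ consists of its members' neighbor sets, inputs, coins and messages. We call the nodes of $H=V\setminus T$ *honest*. All distances between distributions are total variation distances.

A protocol computes $f$ *$(t,\delta)$-privately* on a class of networks if, for each $T$ with $|T|\le t$, there is a randomized map $\mathrm{Sim}_T$ such that, for every $G$ in the class and every $x$,

$$(\text{view of }T,\ \text{all outputs})\quad\text{is within }\delta\text{ of}\quad\bigl(\mathrm{Sim}_T((N(v),x_v,f_v)_{v\in T}),\ (f_v)_{v\in V}\bigr).$$

The case $T=\emptyset$ expresses correctness.

The central task is *summation*. The inputs are bits, a publicly named receiver $r$ is to learn $m=\sum_v x_v$, and the other nodes have no output. All sums of bits are taken modulo 2.

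### 2.1. Trials

We call the nodes of $C=N(r)\cup\{r\}$ *collectors*. Each node knows whether it is one. In a $(t+1)$-connected network, every coalition of size at most $t$ leaves $G[H]$ connected and misses at least one collector.

A trial leaves a bit $s_v$, called a *share*, at each collector. Its *outcome* is $z=\sum_{v\in C}s_v$. The trial is governed by a *plan*, which consists of the following rules.

- Node $v$ draws a random string $\rho_v$. This determines a *label* for each other node, in a way that does not depend on $G$ or $x$. Node $v$ sends each neighbor its label.
- The two labels exchanged over an edge determine in which of the rounds $1,\dots,n$ a bit is sent over that edge, and in which directions.
- From $\rho_v$, $N(v)$ and the labels it receives, $v$ computes a *weight* $w_v\in\{-1,0,1\}$.

We require that a non-collector have nonzero weight only if it *sends last*. This means that it is scheduled to send a bit in a round later than every round in which it is scheduled to receive one. Its *final bit* is then a designated bit of its last sending round. The final bit of a collector is its share.

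Let $B_v$ be the sum of all masks and scheduled bits that $v$ sends or receives, plus its share if it has one.

**Algorithm 1.** Trial, as executed at node $v$

1. Draw $\rho_v$. Send each neighbor its label and a fresh random bit, called a *mask*.
2. Compute $w_v$.
3. In rounds $1,\dots,n$, send the scheduled bits. Afterwards, if $v\in C$, choose the share $s_v$.
4. In Step 3, choose all bits independently and uniformly, with one exception: if $w_v\ne0$, choose the final bit so that $(-1)^{x_v+B_v}=w_v$.

Our main protocol uses the *distance plan*, which has a parameter $\eta$. Node $v$ draws a uniform guess $d_v\in\{0,\dots,n-1\}$ and uses it as its label for everybody. In round $n-d_v$, it sends a bit to each neighbor with a smaller guess. The guess is *consistent* if

$$v=r\text{ and }d_v=0,\qquad\text{or}\qquad v\ne r\text{ and }d_v=1+\min_{u\in N(v)}d_u .$$

Node $v$ also tosses a private coin that succeeds with probability $\eta$. Its weight is 1 if its guess is consistent and the coin succeeds, and 0 otherwise. A node other than $r$ with a consistent guess sends last, so this is a plan.

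The coins make successful trials rarer. This is deliberate, since they will reduce the leakage faster than they reduce the signal.

### 2.2. Opening only blocks that agree

Let $1\le t<n/2$ and $0<\delta\le1/2$, and put $Y=n^n/\delta$. Let $\eta$ be the largest power of $1/2$ with $\eta^{n-2t}\le Y^{-10}$. Define

$$\beta=(\eta/n)^n,\qquad L=2^J\ \text{ with }\ \tfrac18<L\beta\le\tfrac14,\qquad K=\lceil162\ln(1/\delta)\rceil,\qquad M=\lceil KL^2/\delta\rceil .$$

A *block* is a set of trials known to have equal outcomes. It is represented by its first trial.

**Algorithm 2.** HiddenSum

1. Run $M$ independent trials of the distance plan in parallel, with outcomes $z_1,\dots,z_M$. List 0 consists of the $M$ singleton blocks.
2. For $j=0,\dots,J-1$, node $r$ splits list $j$ into consecutive pairs, and does the following for all pairs at once.
   - If the pair has representatives $i,i'$, ask each collector for the sum of its shares in these two trials, and compute $z_i+z_{i'}$.
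   - If the result is 0, append the union of the two blocks to list $j+1$. Otherwise, discard them.

   An unpaired block is also discarded.
3. Node $r$ *opens* the first $K$ blocks of list $J$, or all of them if there are fewer, by asking for the shares of their representatives.
4. Node $r$ outputs the majority of the opened outcomes, breaking ties arbitrarily.

Steps 2 and 3 use only edges at $r$. HiddenSum provides a private channel from any node $u$ to $r$: node $u$ inputs its message bit, and everybody else inputs 0. Running a standard multi-party protocol over these channels gives our main theorem.

**Theorem 1.** *Let $1\le t<n/2$ and $0<\delta\le1/2$. Every function $f$ can be computed $(t,\delta)$-privately on the class of all $(t+1)$-connected networks on $V$. The protocol uses $\mathrm{poly}(n,|f|,\log(1/\delta))$ rounds and*

$$\bigl(n^n|f|/\delta\bigr)^{O(n/(n-2t))}$$

*bits of communication.*

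With more connectivity, a different plan makes Step 2 unnecessary.

**Theorem 2.** *Let $1\le t<n/3$. For every function $f$ there is a constant $c(n,f)$ such that, for all $0<\delta\le 1/2$, $f$ can be computed $(t,\delta)$-privately on the class of all $(2t+1)$-connected networks on $V$, using $c(n,f)\log(1/\delta)$ bits.*

The constant is very large, and we do not try to optimize it. Finally, the connectivity in Theorem 1 cannot be lowered.

**Theorem 3.** *Let $t\ge1$, $n\ge t+4$ and $\delta<1/5$. The function that gives node 1 the largest adjacency eigenvalue $\lambda_1(G)$ cannot be computed $(t,\delta)$-privately on the class of all $t$-connected networks on $V$.*

## 3. Analysis

We first describe exactly what a coalition sees in one trial. We then bound what the comparisons and openings add, and prove Theorem 1. Sections 3.3 and 3.4 prove Theorems 2 and 3.

We use the following theorem of Ben-Or, Goldwasser and Wigderson [3]. A full proof is in [20].

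**Theorem 4.** *Suppose that every two of $n$ nodes share a private channel, and let $g$ be a possibly randomized function of their inputs, with one output for each node.*

1. *If $t<n/2$, then $g$ can be computed with zero error against passive coalitions of size at most $t$, using $\mathrm{poly}(n,|g|)$ bits.*
2. *If $t<n/3$, then $g$ can be computed with perfect security against coalitions of size at most $t$ that deviate arbitrarily. That is, each strategy of a coalition has a simulator which chooses the coalition's inputs without seeing the honest ones, receives only the coalition's outputs of $g$, and produces a view. The joint law of this view and the honest outputs of $g$ is exactly that of the real execution.*

By padding, we may assume in both parts that the sender, recipient and round of every transmitted bit are fixed in advance.

### 3.1. Analysis of a trial

Fix a plan and a coalition $T$. Let $\omega$ be the view of $T$ in one trial, including its shares. For $U\subseteq V$, write $x(U)=\sum_{v\in U}x_v$ and $B(U)=\sum_{v\in U}B_v$. Define

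$$Z(\omega)=\mathbb E\Bigl[\,\prod_{v\in H}w_v\Bigm|\text{the labels exchanged between }T\text{ and }H\Bigr],\qquad b(\omega)=(-1)^{x(T)+B(T)}Z(\omega).$$

Let $Q$ be the law that $\omega$ would have if the honest nodes sent their labels as prescribed, but chose all their other bits independently and uniformly. A simulator can sample $Q$ from the neighbor sets and inputs of $T$.

**Lemma 5.** *Suppose that $G[H]$ is connected and contains a collector. Then*

$$\Pr[\omega,z]=\tfrac12\,Q(\omega)\bigl(1+(-1)^{z+m}\,b(\omega)\bigr).\tag{1}$$

*Given $\omega$ and $z$, the honest shares are uniform subject to all shares summing to $z$.*

**Proof.** Fix all strings $\rho_v$. This fixes the weights and the total number $q$ of masks, scheduled bits and shares. Each of these bits is fresh, except for the final bits of nodes with nonzero weight. Each such final bit is determined by bits already known to its node. Hence an assignment to the $q$ bits has probability

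$$2^{-q}\prod_{v\in V}\bigl(1+w_v(-1)^{x_v+B_v}\bigr).$$

Expand the honest part of this product as

$$\sum_{U\subseteq H}(-1)^{x(U)+B(U)}\prod_{v\in U}w_v ,$$

and average over the bits sent inside $H$. These bits do not occur in the factors belonging to $T$.

If $\emptyset\ne U\ne H$, then some edge joins $U$ to $H\setminus U$. A mask on this edge occurs exactly once in $B(U)$, so the term averages to zero. Only $U=\emptyset$ and $U=H$ remain.

Every transmitted bit occurs twice in $B(V)$, so $B(V)=z$. Therefore $x(H)+B(H)=z+m+x(T)+B(T)$. Now average over the honest strings that agree with the labels in $\omega$. The probability of $\omega$ together with a given vector of honest shares becomes

$$Q(\omega)\,2^{-|C\cap H|}\bigl(1+(-1)^{z+m}b(\omega)\bigr).$$

This depends on the honest shares only through $z$. Since $C\cap H\ne\emptyset$, both claims follow. □

In particular, $\omega$ has law $Q$. A trial reveals nothing as long as its outcome is not used.

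**Lemma 6.** *Let $G$ be $(t+1)$-connected and $|T|\le t$, and put $a=\eta^{n-t}$. For the distance plan,*

$$\mathbb E(-1)^{z+m}=\mathbb E_Q\,b=\beta\qquad\text{and}\qquad|b(\omega)|\le a .$$

**Proof.** The true distances to $r$ are consistent. Conversely, suppose that all guesses are consistent. Repeatedly moving to a neighbor with the smallest guess leads from $v$ to $r$ in $d_v$ steps, so $d_v\ge\mathrm{dist}(v,r)$. Induction along a shortest path gives $d_v\le\mathrm{dist}(v,r)$.

Exactly one of the $n^n$ guess vectors is thus consistent everywhere, and $\mathbb E\prod_v w_v=\beta$. Lemma 5 for the empty coalition gives $\mathbb E(-1)^{z+m}=\beta$. Equation (1) for $T$ then gives $\mathbb E_Qb=\beta$.

Finally, the honest coins are independent of the labels, and all of them succeed with probability $\eta^{|H|}\le a$. □

The secret network enters (1) only through the fluctuation of $b$ around its known mean. The honest majority will be used through the quantity

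$$\theta:=La^2\le a^2/\beta=n^n\eta^{n-2t}\le Y^{-9}.\tag{2}$$

### 3.2. Analysis of HiddenSum

**Theorem 7.** *For $1\le t<n/2$, HiddenSum performs summation $(t,3\delta)$-privately on all $(t+1)$-connected networks. It uses $\mathrm{poly}(n,\log(1/\delta))$ rounds and $Y^{O(n/(n-2t))}$ bits.*

The proof rests on two lemmas, one for correctness and one for privacy. The *bias* of an outcome $z$ is $\mathbb E(-1)^{z+m}$.

**Lemma 8.** *The expected length of list $j$ is at most $2M/4^j$. The output equals $m$ with probability at least $1-2\delta$.*

**Proof.** Condition on the comparisons that produced list $j$. The outcomes of its blocks are then independent, with a common bias $\beta_j$, where

$$\beta_0=\beta,\qquad\beta_{j+1}=\frac{2\beta_j}{1+\beta_j^2}.$$

A pair of these blocks agrees with probability $(1+\beta_j^2)/2$. Since $\beta_j\le2^j\beta$, we have $\sum_{j<J}\beta_j^2\le(L\beta)^2\le1/16$. The expected length of list $j$ is therefore at most

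$$M4^{-j}\prod_{i<j}(1+\beta_i^2)\le2M/4^j .$$

Now imagine feeding the procedure an infinite sequence of trials. Each pair agrees with probability at least $1/2$. By Wald's identity and induction, producing one block of list $j$ consumes at most $4^j$ trials in expectation. By Markov's inequality, $M$ trials produce $K$ blocks of list $J$, except with probability at most $KL^2/M\le\delta$.

The recurrence gives $\beta_J=\tanh(L\,\mathrm{artanh}\,\beta)\ge\tanh(1/8)>1/9$. By Hoeffding's inequality, the majority of $K$ outcomes is wrong or tied with probability at most $e^{-K/162}\le\delta$. □

Let $\pi$ be the sequence of comparison results and opened outcomes. Let $\boldsymbol\omega=(\omega_1,\dots,\omega_M)$ be the coalition's views of the trials. The next lemma is the heart of the argument.

**Lemma 9.** *Let $\boldsymbol\omega'$ have law $Q^M$ and be independent of $\pi$. Then $(\boldsymbol\omega,\pi)$ is within distance $\delta$ of $(\boldsymbol\omega',\pi)$.*

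**Proof.** We compute the conditional density of $\boldsymbol\omega$ given $\pi$, and bound its variance.

A value of $\pi$ partitions the trials into *groups*. Each opened block is an *open* group. The *closed* groups are the unions of pairs that disagreed, the unpaired blocks, and the unopened blocks of list $J$. Every group has at most $L$ trials.

The event that $\pi$ takes the given value fixes the outcomes in each open group. It fixes the outcomes in each closed group up to flipping all of them together, and it imposes no other condition.

Choose one assignment of outcomes consistent with $\pi$, and write $y_i=(-1)^{z_i+m}$ and $b_i=b(\omega_i)$. For a group $g$, define

$$\Phi_g=\begin{cases}\prod_{i\in g}(1+y_ib_i)&\text{if }g\text{ is open},\\[4pt]\frac12\prod_{i\in g}(1+y_ib_i)+\frac12\prod_{i\in g}(1-y_ib_i)&\text{if }g\text{ is closed}.\end{cases}$$

By (1), the conditional density of $\boldsymbol\omega$ with respect to $Q^M$ is $\prod_g\Phi_g/\mathbb E\Phi_g$. Here and in the variance calculation below, expectations are under $Q^M$. The factors are independent and have mean 1. Let $v_g$ be the variance of the factor of $g$.

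Write $b_i=\beta+\xi_i$. By Lemma 6, the $\xi_i$ are independent, with mean 0 and variance at most $a^2$. Expand

$$\Phi_g=\sum_{U\subseteq g}c_U\prod_{i\in U}\xi_i .$$

The monomials are orthogonal, so

$$v_g\le\sum_{U\ne\emptyset}(c_U/c_\emptyset)^2\,a^{2|U|}.\tag{3}$$

Let $k=|g|$, so that $k\beta\le1/4$. A product of at most $k$ factors $1\pm\beta$ lies in $[1-k\beta,\,1+2k\beta]$. Hence $c_\emptyset\ge3/4$ and $|c_U|\le3/2$, which gives $|c_U/c_\emptyset|\le2$. For an open group, (3) yields

$$v_g\le4(e^\theta-1)\le8\theta .$$

For a closed group, the linear terms almost cancel. If $|U|=1$, then $|c_U|$ is half the difference of two such products. Thus $|c_U|\le\frac32k\beta$ and $|c_U/c_\emptyset|\le2k\beta$. Using $ka^2\le\theta\le1$ and $\beta\le1/(4L)$, we obtain

$$v_g\le4k^3\beta^2a^2+4\sum_{\ell\ge2}\frac{(ka^2)^\ell}{\ell!}\le\frac{\theta k^2}{4L^2}+\frac{4\theta^2k^2}{L^2}\le\frac{5\theta k^2}{L^2}.$$

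Put $X=\sum_gv_g$, which is a function of $\pi$. The density has variance $\prod_g(1+v_g)-1\le e^X-1$. The conditional law of $\boldsymbol\omega$ is therefore within

$$\min\bigl\{1,\tfrac12\sqrt{e^X-1}\bigr\}\le\sqrt X$$

of $Q^M$.

It remains to average over $\pi$. A closed group consists of one or two blocks from some list $j$, so its squared size is at most $2\cdot4^j$ per block. By Lemma 8, the expected sum of the squared sizes of all closed groups is at most $4(J+1)M$. There are at most $K$ open groups, and $M\le2KL^2/\delta$. Consequently,

$$\mathbb E_\pi X\le8K\theta+20(J+1)\theta M/L^2\le48(J+1)K\theta/\delta .$$

Our parameters satisfy $Y\ge54$, $K\le163Y$, $1/\delta\le Y$ and $J+1\le n\log_2(n/\eta)\le12Y^2$. With (2), these give

$$\mathbb E_\pi X\le48\cdot12\cdot163\cdot Y^{-3}\delta^2\le\delta^2 .$$

The distance in the lemma is at most $\mathbb E_\pi\sqrt X\le\delta$. □

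**Proof of Theorem 7.** We first show how to generate the coalition's entire view from $(\boldsymbol\omega,\pi)$. The requests of $r$ are determined by the comparison results. The answers of corrupted collectors are determined by the requests and $\boldsymbol\omega$.

If $r\in T$, we also need the answers of the honest collectors, whose names the coalition knows. By Lemma 5, the shares of all but one of them are uniform and independent of $(\boldsymbol\omega,z_1,\dots,z_M)$. Sample these shares. The answers of the remaining collector are then determined by $\pi$.

The simulator applies this procedure to independent samples of $\boldsymbol\omega'$ and $\pi$. The law of $\pi$ depends only on $m$ and the public parameters. If $r\in T$, the simulator knows $m$. If $r\notin T$, it needs only the comparison results, whose law does not depend on $m$.

The receiver's output is a function of $\pi$. Replacing $\boldsymbol\omega$ by $\boldsymbol\omega'$ changes the joint law of view and output by at most $\delta$, by Lemma 9. Replacing the output by $m$ changes it by at most $2\delta$ more, by Lemma 8.

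The protocol takes $O(n+J)$ rounds and $M\cdot\mathrm{poly}(n,\log M)$ bits. Since $1/\beta\le(2n)^nY^{10n/(n-2t)}$, the stated bounds follow. □

**Proof of Theorem 1.** Regard $f$ as a function of the private inputs $(N(v),x_v)$, and take the protocol of Theorem 4(1). Suppose that it sends $W=\mathrm{poly}(n,|f|)$ bits. Deliver each bit by an independent run of HiddenSum with parameter $\delta/(3W)$, in which only the sender can have a nonzero input.

Replace these runs, one at a time, by correct delivery together with the simulated view of Theorem 7. That theorem holds for all inputs, and each run uses fresh coins. Each replacement therefore changes the joint law of the coalition's view and all outputs by at most $\delta/W$.

After the last replacement, the coalition's view is a randomized function of its neighbor sets and its view in the protocol of Theorem 4(1). The latter can be simulated exactly from its inputs and outputs. The cost bounds follow from Theorem 7. □

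### 3.3. Exponentially small error

By Lemma 5, a trial could be opened safely if $Z(\omega)$ did not depend on the hidden edges. We now construct such a plan, using negative weights to cancel the dependence.

A *slot* $(u,v,j)$ stands for a bit sent from $u$ to $v$ in round $j\in\{1,\dots,n\}$. It *touches* $u$ and $v$. A *schedule* is a set of slots. For a graph $G'$ on $V$, let $C'$ consist of $r$ and its neighbors in $G'$.

**Lemma 10.** *For each graph $G'$ on $V$ there is an integer-valued function $\mu_{G'}$ on schedules with the following properties.*

1. *If $\mu_{G'}(\tau)\ne0$, then $\tau$ uses only edges of $G'$, and every node outside $C'$ sends last in $\tau$.*
2. *Suppose that $G'[H]$ is connected and meets $C'$. If $\psi(\tau)$ depends only on the slots touching $T$, then $\sum_\tau\mu_{G'}(\tau)\psi(\tau)$ is determined by $\psi$ and the edges of $G'$ at $T$.*
3. *If $G'$ is connected, then $\sum_\tau\mu_{G'}(\tau)=1$.*

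**Proof.** The *footprint* of a simple path $v_0,\dots,v_p$ is the schedule

$$\{(v_{i-1},v_i,j):1\le j\le i\le p\}.$$

Let $F(\sigma)=1$ if every node outside $C'$ has a path to $C'$ in $G'$ whose footprint lies in $\sigma$, and let $F(\sigma)=0$ otherwise. Define $\mu_{G'}$ by Möbius inversion from

$$F(\sigma)=\sum_{\tau\subseteq\sigma}\mu_{G'}(\tau).$$

Taking $\sigma$ to be the set of all slots proves (3).

The function $F$ is monotone. Inclusion–exclusion over its minimal true sets shows that $\mu_{G'}$ is supported on unions of such sets. Each such union is a union of footprints of paths ending in $C'$, with a path starting at every node outside $C'$. In particular, all these nodes send. If one of them receives in round $j$ as the node $v_i$ of a path, then $j\le i<p$, and it sends in round $i+1$. This proves (1).

For (2), let $\sigma_0$ be the set of all slots not touching $T$, and let $\sigma$ be a set of slots touching $T$. Then

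$$F(\sigma\cup\sigma_0)=\sum_{\tau:\ \tau\setminus\sigma_0\subseteq\sigma}\mu_{G'}(\tau).$$

By Möbius inversion, these values determine the sum in (2).

We claim that $F(\sigma\cup\sigma_0)=1$ exactly when every node of $T\setminus C'$ has a path, with footprint in $\sigma$, that ends in $H\cup C'$ and otherwise stays in $T$. For necessity, cut a path at its first node in $H\cup C'$. For sufficiency, a path that has reached $H$ can be continued inside $H$ to $C'$, using slots of $\sigma_0$. Honest nodes likewise reach $C'$ inside $H$. The condition in the claim involves only edges at $T$, which proves (2). □

A dealer who knew the network could distribute a schedule according to $\mu_G$, with signs. In the next lemma, the nodes guess an execution of a protocol that emulates this dealer, and give wrong guesses weight zero. A passive coalition also observes the trials in which its own guesses are wrong. This is why we need Theorem 4(2).

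**Lemma 11.** *Let $t<n/3$. There is a plan with the following properties on $(2t+1)$-connected networks. The bias $\mathbb E\prod_vw_v$ is a positive number independent of $G$. For $|T|\le t$, the value $Z(\omega)$ is determined by the neighbor sets of $T$ and the labels exchanged between $T$ and $H$.*

**Proof.** *The dealer.* Let $\Lambda$ be a power of 2 that is at least $\sum_\tau|\mu_{G'}(\tau)|$ for all $G'$. The dealer receives a claimed neighbor set from each node, and forms the graph $G'$ of the edges claimed by both ends.

If $r$ has more than $t$ neighbors in $G'$, the dealer chooses each schedule $\tau$ with probability $|\mu_{G'}(\tau)|/\Lambda$. It then chooses signs $\chi_v\in\{-1,1\}$, uniformly subject to $\prod_v\chi_v=\operatorname{sign}\mu_{G'}(\tau)$. With the remaining probability, or if $r$ has at most $t$ neighbors, it *defaults* to the empty schedule and independent uniform signs. Node $v$ receives $\chi_v$ and the slots touching $v$.

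Let $\Pi$ be a protocol for this function given by Theorem 4(2).

*The plan.* A *test* is a pair $(c,A)$, where $c$ is a position at which $\Pi$ transmits a bit, and $A$ is a set of at most $t$ nodes containing neither the sender nor the recipient of $c$. The string $\rho_v$ consists of the following independent uniform parts:

- coins for $\Pi$, and a guess for each bit that $v$ receives in $\Pi$;
- for each $u\ne v$, a set $R_{vu}\subseteq\{1,\dots,n\}$;
- for each $u\ne v$ and each test, a bit $\varphi^{c,A}_{vu}$.

The label for $u$ consists of $R_{vu}$ and the bits $\varphi_{vu}^{c,A}$. If $u$ is a neighbor, $v$ sends to $u$ in the rounds $R_{vu}$.

From $N(v)$, its coins and its guesses, $v$ computes what it would send and output in $\Pi$. Let $c_v$ be its value for position $c$ if it is the sender or recipient, and 0 otherwise. It sets $w_v=\chi_v$ if the following checks succeed, and $w_v=0$ otherwise.

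- (i) For each test with $v\notin A$, we have $\sum_{u\in N(v)\setminus A}(\varphi_{vu}^{c,A}+\varphi_{uv}^{c,A})=c_v$.
- (ii) The slots in its output are exactly those given by $R_{vu}$ for $u\ne v$ and by $R_{uv}$ for $u\in N(v)$.
- (iii) If $v$ is not a collector, it sends last.

*Evaluating $Z$.* Fix the labels between $T$ and $H$. Call a quantity *known* if it depends only on these labels and the neighbor sets of $T$.

Consider one test. The graph $G[H\setminus A]$ is connected, because $|T\cup A|\le2t$. The bits on its edges therefore contribute a uniform even-weight vector to the left-hand sides of (i). Let $e_{c,A}$ be the sum of the test's bits on edges between $H\setminus A$ and $T\setminus A$, which is known. All honest nodes pass the test with probability $2^{1-|H\setminus A|}$ if

$$\sum_{v\in H}c_v=e_{c,A},\tag{4}$$

and with probability 0 otherwise. Different tests use independent bits.

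If $e_{c,A}$ varies with $A$, then $Z=0$. The same holds if it is nonzero for a position with both ends in $T$. These conditions are known, so assume that neither occurs.

If both ends of $c$ are honest, then $(c,T)$ is a test, and $e_{c,T}=0$. Equation (4) then says that the recipient guessed the bit correctly. If exactly one end is honest, (4) prescribes that end's value. The labels thus specify a known conversation $\kappa$ between $T$ and $H$.

Consider the strategy for $T$ in $\Pi$ that sends its side of $\kappa$, whatever it hears. Given the honest coins, exactly one choice of honest guesses matches the bits sent to them, by induction over the rounds. This choice reproduces the execution of $\Pi$ against that strategy. What remains of (4) is that the honest messages to $T$ agree with $\kappa$.

By Theorem 4(2), the honest outputs in this execution are parts of one schedule $\tau$ chosen by the dealer. Every slot touching $H$ lies on an edge of $G$, because honest nodes claim only true neighbors. The sets $R_{vu}$ with $v\in H$ that $T$ has not seen match $\tau$ with a known probability. What remains of (ii) is that $\tau$ agrees with the labels on the edges between $T$ and $H$.

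Hence $Z$ is a known positive factor times

$$\mathbb E\Bigl[\mathbf 1\{\text{messages to }T\text{ match }\kappa,\ \ \tau\text{ matches the labels},\ \ \text{(iii) holds on }H\}\prod_{v\in H}\chi_v\Bigr].\tag{5}$$

We evaluate (5) using the simulator of Theorem 4(2). Fix its coins, and thereby its claimed neighbor sets. Then $G'[H]=G[H]$, and the edges of $G'$ at $T$ are determined by the claims and the true neighbor sets of $T$. The same data determine whether $r$ has more than $t$ neighbors in $G'$: this is clear if $r\in T$, and an honest $r$ always keeps at least $t+1$ neighbors.

A default contributes zero to (5), because the honest signs are then independent and uniform. Otherwise, $H$ meets $C'$. Since $C'\cap H\subseteq C$, check (iii) holds on $H$ by Lemma 10(1). Moreover, the signs of $T$ are uniform and independent of $\tau$, and

$$\prod_{v\in H}\chi_v=\operatorname{sign}\mu_{G'}(\tau)\prod_{v\in T}\chi_v .$$

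The simulator sees only the signs of $T$ and the slots touching $T$. The contribution to (5) therefore has the form $\Lambda^{-1}\sum_\tau\mu_{G'}(\tau)\psi(\tau)$, where $\psi$ depends only on the slots touching $T$ and is determined by known data and the simulator's coins. Lemma 10(2), followed by averaging over these coins, shows that $Z$ is known.

For $T=\emptyset$, all $e_{c,A}$ vanish, and (5) equals $1/\Lambda$ by Lemma 10(3). So the bias is positive and independent of $G$. □

**Proof of Theorem 2.** Let $\beta_*$ be the bias of the plan in Lemma 11. To perform summation, run $\lceil2\beta_*^{-2}\ln(1/\delta)\rceil$ trials, send all shares to $r$, and output the majority outcome. By Hoeffding's inequality, this is correct except with probability $\delta$.

If $r\notin T$, the coalition's view of each trial has law $Q$. If $r\in T$, Lemmas 5 and 11 show that the law of its view, including all shares, is determined by its neighbor sets, its inputs and $m$. In both cases the view can be simulated exactly.

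Summation is thus $(t,\delta)$-private, with $O(\log(1/\delta))$ bits for fixed $n$. Compose as in the proof of Theorem 1, using error $\delta/W$ for each bit. □

### 3.4. Necessity of the connectivity

**Proof of Theorem 3.** Let $T=\{1,\dots,t\}$, and join each node of $T$ to all other nodes. For $i,j\in\{0,1\}$, obtain $G_{ij}$ by adding the edge $\{t+1,t+2\}$ if $i=1$, and the edge $\{t+3,t+4\}$ if $j=1$. All four graphs are $t$-connected, and $T$ has the same neighbor sets in each.

The graphs $G_{10}$ and $G_{01}$ are isomorphic. By the Perron–Frobenius theorem,

$$\lambda_1(G_{00})<\lambda_1(G_{10})=\lambda_1(G_{01})<\lambda_1(G_{11}).$$

Suppose that a $(t,\delta)$-private protocol exists, and let $P_{ij}$ be the law of the view of $T$ on $G_{ij}$. No edge joins $\{t+1,t+2\}$ to the other honest nodes. The probability of a view is therefore a product of three factors: one for the coins of $T$, one for the responses of $\{t+1,t+2\}$, and one for the responses of the others. The second depends only on $i$, and the third only on $j$. Hence, pointwise,

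$$P_{10}P_{01}=P_{00}P_{11},\qquad\text{and so}\qquad\min(P_{10},P_{01})\le P_{00}+P_{11}.$$

Sum this inequality over the views in which node 1 outputs $\lambda_1(G_{10})$. By correctness, the right-hand side sums to at most $2\delta$. By privacy, $P_{10}$ and $P_{01}$ are within $2\delta$ of each other, so the left-hand side sums to at least $1-3\delta$. This forces $\delta\ge1/5$. □

## 4. Conclusions

Against passive coalitions of size $t<n/2$, connectivity $t+1$ lets a network with public node names analyze itself as privately as a trusted party could, up to arbitrarily small error. Connectivity $t$ does not suffice once $n\ge t+4$. At the level of feasibility, this gives a sharp answer to the privacy question of [1], and it extends the threshold of [14] from one corrupted node to every passive minority.

Our protocols are far from practical. A trial succeeds only if all nodes guess correctly at once, which makes the communication exponential. The main open question is whether polynomial communication is possible, even for $t=2$.

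Theorem 1 pays a power of $1/\delta$, while Theorem 2 pays $\log(1/\delta)$ but needs about twice the connectivity. We do not know whether this difference is inherent. It would also be interesting to tolerate nodes that deviate from the protocol, and to hide the number of participants.
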